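\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\FB}{\mathrm{4blk}}
\newcommand{\TB}{\mathrm{3blk}}
\numberwithin{table}{section}

\title{Determining Sets and Exact Linear Programming Bounds for\\
Two Families of Locally Recoverable Codes with Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Xiong, Hsieh, and Lai used machine-checked rational certificates to
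determine three maximum sizes of possibly nonlinear codes with locality,
local distance, and availability all equal to two. They also showed that,
in these three cases, their four-block linear program is strictly stronger
than its three-block and conditioned coarsenings. We prove both assertions
by hand. For every prime power \(q\) and for length and distance
\((n,d)=(7,3)\) or \((8,4)\), the maximum size and the four-block optimum
both equal \(q^3\). The reason is that three coordinates determine a
codeword, and one Fourier inequality carries this fact over to the linear
program. Both coarsenings have optimum greater than \(q^3\) when
\((n,d)=(7,3)\) and \(q\ge3\), and when \((q,n,d)=(2,8,4)\). This follows
from two perturbation arguments and one explicit function on
\(\F_2^8\). The exact optima of the coarsenings are not needed and are not
recomputed.
\end{abstract}

\section{Introduction}
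\label{sec:intro}

In a locally recoverable code (LRC), each symbol is a function of a few
other symbols \cite{gopalan}. Availability asks for several disjoint helper
sets for the same symbol \cite{rawat,wangzhang}. In the local-distance
version, which follows \cite{prakash}, a symbol together with any one of its
\(a\) helper sets must carry a code of length at most \(r+\delta-1\) and
distance at least \(\delta\). Let \(M_{\max}(q,n,d,r,\delta,a)\) be the
largest size of such a code in \(\F_q^n\) with distance at least \(d\).

Kang and Xiong \cite{three} attached a three-block linear program (LP) to
one local view. Kang, Xiong, Hsieh, and Lai \cite{four} extended it to a
four-block LP for two views, and compared the latter with a weaker
conditioned LP. Denote the optima by \(U_{\TB}\), \(U_{\FB}\), and
\(U_{\Cond}\). Their main result \cite[Theorem~4.1]{four} is that
\begin{equation}
\begin{gathered}
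 M_{\max}(2,8,4,2,2,2)=8,\qquad M_{\max}(3,7,3,2,2,2)=27,\\
 M_{\max}(4,7,3,2,2,2)=64,
\end{gathered}
\label{eq:source}
\end{equation}
and that \(U_{\FB}<\min\{U_{\TB},U_{\Cond}\}\) in each case. Their proof,
the only one known to us, rests on primal and dual solutions of nine linear
programs, stored in a repository and verified by computer.

The three values have a common elementary explanation. When
\(r=\delta=2\), the two views of a coordinate fit inside a set of five
coordinates. One helper in each view is a function of the rest of that
view, so three of the five coordinates determine the other two. If
\(n=d+4\), five coordinates determine the codeword. Hence the code has at
most \(q^3\) words.

Starting from this observation, we obtain the following results for
\(r=\delta=a=2\).
\begin{enumerate}[label=(\roman*)]
\item For every prime power \(q\) and \((n,d)\in\{(7,3),(8,4)\}\), we have
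\(M_{\max}=U_{\FB}=q^3\). One argument replaces all the dual certificates.
\item For these parameters, except possibly \((q,n)=(2,7)\), we have
\(U_{\Cond}>q^3\). It is enough to raise two entries in the array of an
optimal code.
\item We have \(U_{\TB}>q^3\) for \((n,d)=(7,3)\) and \(q\ge3\), by mixing a
code with its dual, and for \((q,n,d)=(2,8,4)\), by an explicit feasible
point.
\end{enumerate}
Together these contain \cite[Theorem~4.1]{four}. Item (i) also settles the
cases \((q,n,d)=(3,8,4)\) and \((4,8,4)\), which are only numerical
observations in \cite[Table~4.2]{four}. We use the definitions of
\cite{three,four} but none of their results.

The ideas behind the upper bound are classical. The counting argument above
is of the Singleton type used by Wang and Zhang \cite{wangzhang} and by
Rawat et al.\ \cite[Theorem~2]{rawat}. Their bound already excludes
systematic codes of dimension four at these parameters. The Fourier
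inequality is the one by which Delsarte's LP implies the Singleton bound
\cite{delsarte}. Reading an LP point as a nonnegative function with
nonnegative transform is also standard (see, for example, \cite{navon}), as
are transforms for coordinate partitions \cite{simonis}. The attaining codes
come from a complete graph, a familiar source of codes with availability two
\cite{plk,kadhe}. Up to equivalence, they include the binary and ternary
codes of \cite{four}. What we add is the observation that the Singleton
argument applies separately to each type in the four-block LP, together
with the proofs of (ii) and (iii).

Section~\ref{sec:prelim} contains the definitions and the Fourier
inequality. Section~\ref{sec:lp} states the programs and rewrites their
feasible points as functions. Section~\ref{sec:exact} proves the exact
bounds and the two separations, and Section~\ref{sec:conclusion} describes
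the limits of the argument.

\section{Code class and preliminaries}
\label{sec:prelim}

Let \(q\) be a prime power, \(r\ge1\), and \(d\ge\delta\ge2\). Codes have at
least two words and need not be linear. The restriction of a vector \(x\) to
\(E\subseteq[n]=\{1,\ldots,n\}\) is written \(x|_E\).

\begin{definition}[local-distance availability \cite{four}]
A code \(\C\subseteq\F_q^n\) has all-symbol local-distance
\((r,\delta,a)\)-availability if each \(i\in[n]\) has pairwise disjoint
helper sets \(S_{i,1},\ldots,S_{i,a}\subseteq[n]\setminus\{i\}\) with the
following property. Each view \(\{i\}\cup S_{i,h}\) has size at most
\(r+\delta-1\), and the projection of \(\C\) onto it has at least two words
and minimum distance at least \(\delta\).
\end{definition}

For a nontrivial additive character \(\chi\) of \(\F_q\) and a real function
\(f\) on \(\F_q^n\), put
\(\widehat f(\alpha)=\sum_xf(x)\chi(\alpha\cdot x)\). The Krawtchouk
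polynomials are defined by
\[
 \sum_pK_p(j;N)z^p=(1+(q-1)z)^{N-j}(1-z)^j.
\]
Summing one coordinate at a time gives the usual identity
\begin{equation}
 \sum_{\alpha\in\F_q^N,\ \wt\alpha=p}\chi(\alpha\cdot x)=K_p(\wt x;N).
\label{eq:kraw}
\end{equation}

\begin{lemma}[subspace inequality]
\label{lem:subspace}
If \(\widehat f\ge0\) and \(E\subseteq[n]\), then
\[
 \sum_xf(x)\le q^{|E|}\sum_{x:\ x|_E=0}f(x).
\]
\end{lemma}

\begin{proof}
By orthogonality, the right side is the sum of \(\widehat f(\alpha)\) over
all \(\alpha\) supported in \(E\). The left side is the term \(\alpha=0\).
\end{proof}

\section{The block linear programs}
\label{sec:lp}

\subsection{Variables and constraints}

Let \(s\in\{1,2\}\). A \emph{frame} \(F\) is an ordered partition
\[
 [n]=\{i\}\mathbin{\dot\cup}S_1\mathbin{\dot\cup}\cdots
 \mathbin{\dot\cup}S_s\mathbin{\dot\cup}O,
\]
with \(O\) possibly empty, whose views \(T_h=\{i\}\cup S_h\) have sizes
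\(t_h\) between \(\delta\) and \(r+\delta-1\). Its \emph{center} is \(i\) and
its \emph{type} is \(\tau=(t_1,\ldots,t_s)\). The \emph{cell}
\((b,\mathbf j,c)\) consists of the vectors with weights
\(b,j_1,\ldots,j_s,c\) on the blocks. A cell, and each vector in it, is
\emph{forbidden} if its total weight lies in \([1,d-1]\) or its weight on
some view lies in \([1,\delta-1]\).

Each program has a variable \(Z_{\tau;b,\mathbf j,c}\ge0\) for every type
and cell, and maximizes the sum of all variables. Let \(A_\ell\) be the sum
of the variables of total weight \(\ell\), and set
\begin{align*}
 B_w&=\sum_\ell A_\ell K_w(\ell;n),\\
 \Phi_{\tau;e,\mathbf p,\eta}
 &=\sum_{b,\mathbf j,c}Z_{\tau;b,\mathbf j,c}\,
 K_e(b;1)K_\eta(c;|O|)\prod_{h=1}^sK_{p_h}(j_h;t_h-1),
\end{align*}
where \((e,\mathbf p,\eta)\) has the same range as \((b,\mathbf j,c)\).
Consider the following constraints.
\begin{enumerate}[label=(L\arabic*)]
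\item \emph{Support.} \(A_0=1\), and \(Z\) vanishes on forbidden cells.
\item \emph{Centering.} For each \(\ell\), the variables of total weight
\(\ell\) with \(b=1\) sum to \(\ell A_\ell/n\).
\item \emph{Collision.} Let \(V\) be a view or, if \(s=2\), the set
\(S_1\cup S_2\). Within each type, the cells of weight zero on \(V\) carry
at least \(q^{\delta-1-|V|}\) times the total mass of that type.
\item \emph{Positivity.} Every \(\Phi_{\tau;e,\mathbf p,\eta}\) is
nonnegative.
\end{enumerate}
For \(s=1\) these define the three-block LP
\cite[Definition~III.4]{three}, and for \(s=2\) the four-block LP
\cite[Section~3.4]{four}.

The conditioned LP \cite[Section~3.4]{four} has \(s=2\). It keeps
(L1)--(L3), imposes (L4) only for \(\eta=0\), and adds
\begin{equation}
\begin{aligned}
 G_w^{(1)}&:=\tfrac wnB_w-Q_w^{(1)}\ge0&&(1\le w\le n),\\
 G_w^{(0)}&:=\tfrac{n-w}nB_w-Q_w^{(0)}\ge0&&(1\le w<n),
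\end{aligned}
\label{eq:charge}
\end{equation}
where
\[
 Q_w^{(e)}=\sum_\tau\ \sum_{p_1+p_2=w-e}\Phi_{\tau;e,\mathbf p,0}.
\]
In \cite{four} its variables are indexed by the total weight instead of
\(c\), which is a relabeling. That paper also lists the Delsarte constraints
\(B_w\ge0\), but they are redundant. In the four-block LP, \(B_w\) is the sum
of the \(\Phi\)'s of total degree \(w\). In the conditioned LP,
\(\frac wnB_w\ge Q_w^{(1)}\ge0\) for \(w\ge1\), and \(B_0\) is the objective.

\subsection{Feasible points as functions}

For a frame \(F\) and a function \(f\), let \(Z(F,f)\) be the array,
supported on the type of \(F\), that lists the sums of \(f\) over the cells.
Applying \eqref{eq:kraw} on each block shows that, for this array,
\begin{equation}
 \Phi_{\tau;e,\mathbf p,\eta}
 =\sum_{\alpha\text{ in the cell }(e,\mathbf p,\eta)}\widehat f(\alpha).
\label{eq:dictionary}
\end{equation}
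Call \((F,f)\) \emph{admissible} if \(f\ge0\), \(\widehat f\ge0\), and \(f\)
vanishes on the forbidden vectors. Its \emph{defect} is the vector
\(\Delta(F,f)\) with entries
\[
 \Delta_\ell=\sum_{\wt x=\ell}f(x)\bigl(n\1_{\{x_i\ne0\}}-\ell\bigr),
 \qquad0\le\ell\le n,
\]
where \(i\) is the center of \(F\).

\begin{lemma}[functional form]
\label{lem:functional}
An array is feasible for the three-block LP \((s=1)\) or the four-block LP
\((s=2)\) if and only if it is a finite sum \(\sum_\nu Z(F_\nu,f_\nu)\) over
admissible pairs with
\begin{equation}
 \sum_\nu f_\nu(0)=1,\qquad\sum_\nu\Delta(F_\nu,f_\nu)=0.
\label{eq:balance}
\end{equation}
Its objective is then \(\sum_\nu\sum_xf_\nu(x)\).
\end{lemma}

\begin{proof}
The conditions \eqref{eq:balance} restate \(A_0=1\) and (L2).

Given a feasible array, choose one frame of each type and spread each
variable evenly over its cell. The resulting \(f\) is constant on cells, and
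by \eqref{eq:kraw} so is \(\widehat f\). Thus (L4) and \eqref{eq:dictionary}
give \(\widehat f\ge0\).

Conversely, admissibility gives the zeros in (L1) and, by
\eqref{eq:dictionary}, it gives (L4). For (L3), note that a vector with
\(f(x)>0\) has weight zero or at least \(\delta\) on \(V\). For a view this
is the definition. For \(V=S_1\cup S_2\), either \(b=0\) and each nonzero
\(j_h\) is at least \(\delta\), or \(b=1\) and
\(j_1+j_2\ge2\delta-2\ge\delta\). Now apply Lemma~\ref{lem:subspace} to
\(V\) with \(\delta-1\) coordinates removed.
\end{proof}

Let \(\C\) be a code of distance at least \(d\) with availability
\(a\ge2\), and let \(F_i\) be the frame formed by two views at \(i\). The
function
\[
 f_\C(x)=\frac{|\{(y,z)\in\C^2:y-z=x\}|}{|\C|}
 \quad\text{has}\quad
 \widehat{f_\C}(\alpha)=\frac1{|\C|}
 \Bigl|\sum_{y\in\C}\chi(\alpha\cdot y)\Bigr|^2,
\]
so each \((F_i,f_\C)\) is admissible. The \(n\) defects sum to zero because
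\(\sum_i\1_{\{x_i\ne0\}}=\wt x\). Hence
\(Z_\C=\frac1n\sum_iZ(F_i,f_\C)\) is feasible with objective \(|\C|\), and
\begin{equation}
 M_{\max}\le U_{\FB}.
\label{eq:valid}
\end{equation}
If \(\C\) is linear, then \(f_\C=\1_\C\) and
\(\widehat{f_\C}=|\C|\1_{\C^\perp}\).

\begin{lemma}[slack formula]
\label{lem:slack}
Let \(s=2\) and let \(Z=\sum_\nu Z(F_\nu,f_\nu)\) be as in
Lemma~\ref{lem:functional}. Then \(G_w^{(e)}(Z)\) is the sum of
\(\widehat{f_\nu}(\alpha)\) over all \((\nu,\alpha)\) such that \(\alpha\)
has total weight \(w\), has weight \(e\) at the center of \(F_\nu\), and is
not zero on the block \(O\) of \(F_\nu\). In particular, \(Z\) is feasible
for the conditioned LP.
\end{lemma}

\begin{proof}
Drop the condition on \(O\). By \eqref{eq:dictionary}, this adds
\(Q_w^{(e)}\) to the sum. By \eqref{eq:kraw}, the enlarged sum equals
\[
 \sum_\nu\sum_xf_\nu(x)K_e(b;1)K_{w-e}(\ell-b;n-1),
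\]
where \(\ell=\wt x\) and \(b\) is the weight of \(x\) at the center. It
therefore depends only on the total mass of each pair \((\ell,b)\). By (L2),
these masses are unchanged if each center is replaced by a uniformly random
coordinate and we take expectations. Each \(\alpha\) of weight \(w\) is then
counted with probability \(w/n\) if \(e=1\), and \((n-w)/n\) if \(e=0\).
Finally, \(\sum_\nu\sum_{\wt\alpha=w}\widehat{f_\nu}(\alpha)=B_w\).
\end{proof}

\begin{remark}
Lemma~\ref{lem:slack} is a form of the spectral splitting in
\cite[Proposition~IV.2]{three} and \cite[Proposition~3.3]{four}. Moving a
helper set into \(O\) preserves both admissibility and \eqref{eq:balance}.
So the two lemmas also give the general comparison
\(M_{\max}\le U_{\FB}\le\min\{U_{\TB},U_{\Cond}\}\) for \(a\ge2\)
\cite[Theorem~3.5]{four}.
\end{remark}

\section{Exact bounds for availability \(a=2\)}
\label{sec:exact}

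From now on \(r=\delta=a=2\) and \((n,d)\in\{(7,3),(8,4)\}\). In both cases
\(n=d+4\).

\begin{theorem}
\label{thm:main}
For every prime power \(q\) and \((n,d)\in\{(7,3),(8,4)\}\),
\[
 M_{\max}(q,n,d,2,2,2)=U_{\FB}=q^3.
\]
If \(n=7\) and \(q\ge3\), or if \(n=8\) and \(q=2\), then also
\(U_{\FB}<\min\{U_{\Cond},U_{\TB}\}\).
\end{theorem}

The cases \((q,n)=(2,8),(3,7),(4,7)\) are those of \eqref{eq:source}. We
prove the equalities first. The strict inequality then follows from
Propositions~\ref{prop:cond}, \ref{prop:seven}, and~\ref{prop:eight}.

\subsection{The maximum size and the four-block optimum}
\label{sec:value}

\begin{proof}[Proof of the equalities in Theorem~\ref{thm:main}]
Let \((F,f)\) be admissible with \(s=2\). Choose a set
\(W\supseteq T_1\cup T_2\) of five coordinates. Remove one element of
\(S_1\) and one of \(S_2\), leaving a set \(E\) of size three. Suppose that
\(f(x)>0\) and \(x|_E=0\). On each view \(x\) has weight at most one, and
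hence weight zero. Thus \(x|_W=0\), so \(\wt x\le n-5<d\) and \(x=0\).
Lemma~\ref{lem:subspace} now gives
\begin{equation}
 \sum_xf(x)\le q^3f(0).
\label{eq:key}
\end{equation}
Summing over the pairs in Lemma~\ref{lem:functional} yields
\(U_{\FB}\le q^3\).

For the lower bound, start with the complete graph on \(\{1,2,3,4\}\). Add a
second copy \(g\) of the edge \(12\) and, if \(n=8\), a second copy of
\(34\). Orient the \(n\) edges arbitrarily and let
\[
 \C=\{(y_u-y_v)_{uv\text{ an edge}}:y\in\F_q^4\}.
\]
Only constant \(y\) give the zero word, so \(|\C|=q^3\). For nonconstant
\(y\), the support of the codeword contains all edges leaving a level set of
\(y\). Every vertex has degree at least \(d\), and a cut with two vertices
on each side has at least four edges. So \(\C\) has distance at least
\(d\). As helper sets for an edge \(uv\), take the two paths of length two
from \(u\) to \(v\) that use only original edges. They are disjoint, and
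each view is a triangle, which carries a \([3,2,2]\) code. By
\eqref{eq:valid}, \(q^3\le M_{\max}\le U_{\FB}\le q^3\).
\end{proof}

\subsection{Separation from the conditioned LP}

By \eqref{eq:key}, a type with no mass at weight zero is empty in the
four-block LP. The conditioned LP allows such a type to carry mass.

\begin{proposition}
\label{prop:cond}
If \((q,n)\ne(2,7)\), then \(U_{\Cond}>q^3\).
\end{proposition}

\begin{proof}
Take \(\C\) and its views from Section~\ref{sec:value}. By
Lemma~\ref{lem:slack}, \(Z_\C\) is feasible for the conditioned LP. Let
\(P\) be the array of type \((2,2)\) whose only nonzero entries are
\[
 4\ \text{ at }(b,j_1,j_2,c)=(0,0,0,d),
 \qquad d\ \text{ at }(1,1,1,d-3).
\]
These cells exist since \(|O|=d+1\). We show that \(Z_\C+\varepsilon P\),
which has objective \(q^3+n\varepsilon\), is feasible for small
\(\varepsilon>0\).

Both cells have weight \(d\) and neither is forbidden. A fraction \(d/n\) of
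the mass of \(P\) has \(b=1\). Each collision constraint for \(P\) reads
\(4\ge n/q\). With \(m=e+p_1+p_2\),
\[
 \Phi_{(2,2);e,\mathbf p,0}(P)=4(q-1)^m+d(-1)^m\ge0.
\]
Only \eqref{eq:charge} remains. For each of its rows it suffices to show
that \(G_w^{(e)}(P)\ge0\) or that \(G_w^{(e)}(Z_\C)>0\).

The first alternative holds for \(w=1\). Indeed, put
\(\kappa=4(q-1)-d\ge0\). Then \(B_1(P)=n\kappa\), \(Q_1^{(1)}(P)=\kappa\),
and \(Q_1^{(0)}(P)=2\kappa\). It also holds for \((q,n,w)=(2,8,7)\). There
\(Q_7^{(e)}(P)=0\), and \(B_7(P)=8K_7(4;8)=0\) because \((1-z^2)^4\) has no
odd terms.

The second alternative holds in all other cases. The edge \(g\) lies in the
block \(O\) of \(F_i\) for every \(i\ne g\). By Lemma~\ref{lem:slack}, we
only need a word \(\alpha\in\C^\perp\) of weight \(w\ge2\) with
\(\alpha_g\ne0\): for \(e=1\) choose \(i\ne g\) in its support, and for
\(e=0\) choose \(i\) outside its support. Every cycle of the graph is the
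support of a word of \(\C^\perp\), and we combine such words as follows.
\begin{itemize}
\item For \(w=2,3,4\), take a cycle of length \(w\) through \(g\).
\item For \(w=5,6\), add the cycle \(134\) or \(1324\) to the two-cycle
through \(g\).
\item For \(w=7\) and \(q\ge3\), add to that two-cycle nonzero multiples of
the cycles \(134\) and \(234\) that do not cancel on their common edge.
\item For \(w=n=8\), add both two-cycles to the cycle \(1324\).\qedhere
\end{itemize}
\end{proof}

\subsection{Separation from the three-block LP}

Lemma~\ref{lem:functional} permits a mixture of different codes. Each needs
a view at only one coordinate, as long as the defects cancel.

\begin{proposition}
\label{prop:seven}
If \((n,d)=(7,3)\) and \(q\ge3\), then \(U_{\TB}>q^3\).
\end{proposition}

\begin{proof}
Choose \(\lambda\in\F_q\setminus\{0,1\}\) and let
\[
 \D=\{(y_1,\ y_2,\ y_1-y_2,\ y_1-\lambda y_2,\ y_3,\ y_3-y_1,\ y_3-y_2):
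 y\in\F_q^3\}.
\]
The seven linear forms are distinct points of a projective plane. The lines
containing more than two of them are \(1234\), \(156\), \(257\), and
\(367\). Thus the nonzero words of \(\D\) of weight at most four have
supports
\begin{equation}
 567,\qquad2347,\qquad1346,\qquad1245,
\label{eq:supports}
\end{equation}
each occurring \(q-1\) times. Both \(\D\) and \(\D^\perp\) have distance
three. A linear code has no word of weight one on the support of a dual
word. So collinear triples give a view of \(\D\) at every center, and
\(567\) gives a view of \(\D^\perp\) at the center \(5\). These frames are
admissible with \(\1_\D\) and \(\1_{\D^\perp}\), respectively.

For each of these pairs, \(\Delta_\ell=0\) unless \(3\le\ell\le6\). In both
codes any two coordinates of a random word are independent and uniform.
Hence \(\sum_x\1_{\{x_i\ne0\}}\) and \(\sum_x\1_{\{x_i\ne0\}}\wt x\), taken
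over the code, do not depend on \(i\). Comparing each with its average over
\(i\) gives
\[
 \sum_\ell\Delta_\ell=\sum_\ell\ell\Delta_\ell=0.
\]
A linear combination of the defects therefore vanishes as soon as its
entries \(\Delta_3\) and \(\Delta_4\) do.

By \eqref{eq:supports}, the values of \((\Delta_3,\Delta_4)/(q-1)\) for
\(\D\) at the centers \(1\), \(4\), and \(5\) are
\[
 v_1=(-3,2),\qquad v_4=(-3,9),\qquad v_5=(4,-5).
\]
They span the plane and satisfy \(3v_1+v_4+3v_5=0\), so the origin is
interior to their triangle. Give the pair for \(\D^\perp\) a small weight
\(\varepsilon>0\). Its defect can then be cancelled by nonnegative weights,
of sum \(1-\varepsilon\), on these three pairs for \(\D\). By
Lemma~\ref{lem:functional} the mixture is feasible, and its objective is
\((1-\varepsilon)q^3+\varepsilon q^4>q^3\).
\end{proof}

\begin{proposition}
\label{prop:eight}
If \((q,n,d)=(2,8,4)\), then \(U_{\TB}\ge10\).
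\end{proposition}

\begin{proof}
Use the frame with center \(1\) and view \(\{1,2,3\}\). For
\((u,v)\in\F_2^3\times\F_2^5\), put
\[
 f(u,v)=
 \begin{cases}
 1&u=0,\ v=0,\\
 1/4&u=0,\ \wt v\in\{4,5\},\\
 1/8&\wt u=2,\ \wt v\in\{2,3\},\\
 0&\text{otherwise}.
 \end{cases}
\]
This function vanishes on forbidden vectors. Its mass at weight four is
\(\frac54+\frac{15}4=5\), and its mass at weight five is
\(\frac14+\frac{15}4=4\). At each of these weights the vectors with
\(u_1=1\) have mass \(\frac52\). The proportions are \(\frac48\) and
\(\frac58\), so the defect is zero.

For \((\alpha,\beta)\in\F_2^3\times\F_2^5\) with \(\wt\beta=\eta\),
identity \eqref{eq:kraw} gives
\(\widehat f(\alpha,\beta)=X_\eta+\sigma Y_\eta\), where
\(\sigma=K_2(\wt\alpha;3)\in\{3,-1\}\) and
\[
 X_\eta=1+\tfrac14\bigl(K_4(\eta;5)+K_5(\eta;5)\bigr),\qquad
 Y_\eta=\tfrac18\bigl(K_2(\eta;5)+K_3(\eta;5)\bigr).
\]
Expanding \((1+z)^{5-\eta}(1-z)^\eta\) gives
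\[
\begin{array}{c|rrrrrr}
 \eta&0&1&2&3&4&5\\ \hline
 2X_\eta&5&0&3&2&1&4\\
 2Y_\eta&5&0&-1&0&1&0
\end{array}
\]
In every column \(X_\eta+3Y_\eta\ge0\) and \(X_\eta-Y_\eta\ge0\), so
\(\widehat f\ge0\). By Lemma~\ref{lem:functional}, \(f\) defines a feasible
point of objective \(1+5+4=10\).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

For \(r=\delta=a=2\) and \((n,d)=(7,3)\) or \((8,4)\), the four-block bound
is a Singleton-type bound. Inequality \eqref{eq:key} holds for each type
separately and uses only the support and positivity constraints. The
three-block LP lacks the second view that brings the determining set down to
three coordinates. The conditioned LP lacks the characters needed when that
set extends outside the two views.

Our feasible points prove the strict inequalities of
\cite[Theorem~4.1]{four}. They do not determine the exact values of
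\(U_{\TB}\) and \(U_{\Cond}\) listed in \cite[Table~4.1]{four}, although
Proposition~\ref{prop:eight} reaches the value \(10\) given there. The rows
of \cite[Table~4.2]{four} with \(n-d>4\), including its two open rows, are
not settled by this argument.

\end{document}
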